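\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}

\title{Impulsive Goodwin's Oscillators with Monotone Modulation Converge to or Oscillate about the 1-Cycle up to Order Ten}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global behavior of the Impulsive Goodwin's Oscillator (IGO) is studied. The IGO is a chain of $m$ first-order blocks under pulse-modulated negative feedback, whose modulation functions are assumed continuous, monotone, and confined between positive constants. For $m\le 10$, it is known to have a unique, possibly unstable, periodic solution with one impulse per period (1-cycle). It is shown that, for $m\le10$, this 1-cycle is a set point for all solutions: each of them either converges to it or oscillates about it at the firing times. A solution can stay on one side of the 1-cycle for long only by coming exponentially close to it, with constants independent of the modulation slopes. Consequently, a feedback acting on only one side of the set point makes all solutions converge, whatever its gain. Both properties fail for some IGO of every order $m\ge11$. A sufficient condition for global stability is also given for arbitrary $m$. Finally, the scalar global stability test known for $m=1$ is proved valid for all chains and modulations exactly when $m\le2$, or $m=3$ and the admissible inter-impulse intervals differ by a factor of at most two (constant intervals aside).
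\end{abstract}

\section{Introduction}

Many regulatory systems act through short, separated events. Glands secrete hormones in bursts, and drugs are given as tablets or injections. When the size and timing of the events depend on a measured output, the closed loop is a pulse-modulated system~\cite{GC98}. If the impulses never stop, such a loop has no equilibrium, and the role of the operating point passes to a periodic solution.

The impulsive Goodwin's oscillator (IGO)~\cite{CMS09} is a basic model of this kind. It closes the reaction chain of Goodwin's model~\cite{Good65} by amplitude and frequency modulation. Its nominal regime is the \emph{1-cycle}, a periodic solution with one impulse per period. Proskurnikov, Runvik and Medvedev~\cite{PRM24} proved that the model with a chain of length $m$, denoted IGO($m$), always has a 1-cycle. They also proved that, under monotone modulation, the 1-cycle is unique for $m\le10$ and need not be unique for $m=11$.

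Uniqueness is a statement about one scalar equation, the equation of periods. By itself it says little about what the oscillator does, since the 1-cycle may be unstable and the observed motion may be a long cycle or chaos~\cite{ZCM12}. In particular, it leaves open whether the feedback can lock into a regime in which every measurement is too high, or every measurement is too low. For $m=3$, local stability of the 1-cycle is characterized in~\cite{MPZ25}. The closest global result known to us concerns $m=1$. There, Medvedev and Proskurnikov~\cite[Lemma~2, Corollary~1]{MP26} bound all solutions by iterating the right-hand side of the equation of periods, and obtain global convergence when this scalar map has no 2-cycle. Their proof relies on the state being scalar.

This paper describes arbitrary solutions in higher orders. Throughout, the modulation functions are continuous, monotone, and confined between positive constants.

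First, we prove that for $m\le10$ every solution either converges to the 1-cycle or oscillates about it at the firing times (Theorem~\ref{thm.main}). Neither stability nor any bound on the modulation slopes is assumed. The result comes with an exponential estimate for one-sided excursions that is uniform in the slopes. It implies that, for $m\le 10$, a feedback reacting only to high measurements, or only to low ones, is globally convergent at any gain (Theorem~\ref{thm.oneside}).

Second, we show that both properties fail in general for each $m\ge11$. For large $m$ they can fail even when the 1-cycle is unique (Theorem~\ref{thm.sharp}).

Third, we give a sufficient condition for global stability for any $m$ (Theorem~\ref{thm.envelope}) and find how far the scalar test of~\cite{MP26} extends (Theorem~\ref{thm.scalar}). It holds for $m\le2$, and for $m=3$ if the longest admissible interval is at most twice the shortest. For every other order and interval ratio exceeding one, there is a counterexample.

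The model is recalled in Section~\ref{sec.igo}, and the problems are posed in Section~\ref{sec.setup}. Section~\ref{sec.main} states the results. The positive statements are proved in Section~\ref{sec.proof}, and the counterexamples are built in Section~\ref{sec.ex}. Two appendices treat the impulse response of the chain.

\section*{Notation}

We write $\R_+=[0,\infty)$ and use $\triangleq$ for definitions. The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. In proofs, $L$ is a positive constant whose value may change from one occurrence to the next.

\section{The impulsive Goodwin's oscillator}\label{sec.igo}

The continuous part is the chain
\[
\dot x_1=-a_1x_1,\qquad \dot x_i=g_{i-1}x_{i-1}-a_ix_i\quad(2\le i\le m),\qquad y=x_m,
\]
with all $a_i,g_i>0$. We write it as $\dot x=Ax$, $y=Cx$ and put $B\triangleq(1,0,\dots,0)^\top$. At the firing time $t_n$ the state jumps by $\lambda_nB$, and $t_{n+1}=t_n+T_n$. In terms of $X_n\triangleq x(t_n^-)$ and the \emph{samples} $y_n\triangleq CX_n$, IGO($m$) reads
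\begin{equation}\label{eq.Q}
X_{n+1}=Q(X_n)\triangleq e^{T_nA}(X_n+\lambda_nB),\qquad T_n=\Phi(y_n),\quad\lambda_n=F(y_n),
\end{equation}
where $X_0\in\R^m_+$. The following assumptions are in force everywhere below. The functions $\Phi$ and $F$ are continuous on $\R_+$, $\Phi$ is non-decreasing, $F$ is non-increasing, and
\begin{equation}\label{eq.bounds}
0<\Phi_1\le\Phi(y)\le\Phi_2,\qquad 0<F_1\le F(y)\le F_2 .
\end{equation}
Since $A$ is Hurwitz, there is $q\in(0,1)$ with
\begin{equation}\label{eq.decay}
\|e^{tA}\|\le Lq^{t/\Phi_1},\qquad t\ge0 .
\end{equation}
Hence $|X_n|\le L(1+q^n|X_0|)$. Since $A$ is Metzler, all $X_n$ lie in $\R^m_+$.

A \emph{complete orbit} is a bounded sequence $(X_n)_{n\in\mathbb Z}$ in $\R_+^m$ obeying~\eqref{eq.Q}. By a diagonal argument, each limit point of a solution lies on a complete orbit made of such limit points.

\section{Problem formulation: the 1-cycle as a set point}\label{sec.setup}

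Let $h(t)\triangleq Ce^{tA}B$ be the impulse response. It has a single peak time $\hat t\ge0$: $h'>0$ on $(0,\hat t)$ and $h'<0$ on $(\hat t,\infty)$; see Appendix~\ref{app.h}. Define
\[
G_T(u)\triangleq\sum_{k\ge0}h(u+kT),\qquad r(T)\triangleq G_T(T),\qquad X(T,\lambda)\triangleq\lambda\sum_{k\ge1}e^{kTA}B .
\]
The vector $X(T,\lambda)$ is the pre-impulse state under impulses of weight $\lambda$ and period $T$, and $CX(T,\lambda)=\lambda r(T)$. The 1-cycles are the fixed points of $Q$. They correspond to the roots of the equation of periods~\cite{CMS09,PRM24}
\begin{equation}\label{eq.period}
y=R(y)\triangleq F(y)\,r(\Phi(y)).
\end{equation}
A root exists because $R$ is continuous, positive and bounded. For a root $y_*$ we write $T_*=\Phi(y_*)$, $\lambda_*=F(y_*)$ and $X_*=X(T_*,\lambda_*)$.

A solution \emph{converges to the 1-cycle} if $X_n\to X_*$. It \emph{oscillates about the 1-cycle} if
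\[
\liminf_{n\to\infty}y_n<y_*<\limsup_{n\to\infty}y_n .
\]
Stability of a cycle means stability of the corresponding orbit of $Q$ in $\R_+^m$.

\medskip\noindent\textbf{Problem A.} \emph{Is the 1-cycle a set point, in the sense that every solution either converges to it or oscillates about it?}

\medskip\noindent\textbf{Problem B.} \emph{When does the 1-cycle attract all solutions? Does it suffice that it attracts all iterates of the scalar map $R$?}

\section{Main Results}\label{sec.main}

\subsection*{Problem A: The set-point property}

The first two theorems assume that
\begin{equation}\label{eq.order}
m\le10\qquad\text{or}\qquad\Phi_1\ge\hat t .
\end{equation}
As $\hat t\le(m-1)/\min_ia_i$, the second alternative includes the sparse-impulse condition of~\cite{PRM24}. Under~\eqref{eq.order}, $R$ is non-increasing (Lemma~\ref{lem.sign}), so the 1-cycle is unique.

\begin{thm}\label{thm.main}
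Let~\eqref{eq.order} hold.
\begin{enumerate}
\item Every solution either converges to the 1-cycle or oscillates about it.
\item For each $\rho>0$ there are $K>0$ and $\theta\in(0,1)$, depending only on $\rho$, $A$ and the four bounds in~\eqref{eq.bounds}, with the following property. If $|X_0|\le\rho$ and the samples $y_0,\dots,y_N$ are all $\ge y_*$ or all $\le y_*$, then
\begin{equation}\label{eq.turnpike}
|X_n-X_*|\le K(\theta^n+\theta^{N-n}),\qquad 0\le n\le N .
\end{equation}
\end{enumerate}
\end{thm}

Thus every other cycle, and every quasiperiodic or chaotic motion, has samples strictly on both sides of $y_*$. A ``high'' and a ``low'' attractor with disjoint sample ranges cannot coexist. By~\eqref{eq.turnpike}, the error $\sum|y_n-y_*|$ accumulated during a one-sided excursion is at most $2K/(1-\theta)$, however long the excursion and however steep $F$ and $\Phi$ are.

Call the feedback \emph{one-sided} if $F$ and $\Phi$ are both constant on $[0,y_*]$, or both constant on $[y_*,\infty)$. An example is a dosing rule that follows a nominal regimen, but reduces the dose and postpones the next one whenever the measurement exceeds the nominal value $y_*$.

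\begin{thm}\label{thm.oneside}
If~\eqref{eq.order} holds and the feedback is one-sided, then every solution converges to the 1-cycle.
\end{thm}

The bound on the order is exact in both theorems.

\begin{thm}\label{thm.sharp}
The following systems exist, with $F\equiv1$ and smooth $\Phi$.
\begin{enumerate}
\item For all $m\ge11$ and $N\ge2$, an IGO($m$) with $N$ exponentially stable 1-cycles, whose feedback is one-sided with respect to the lowest of them.
\item For all sufficiently large $m$, an IGO($m$) with a unique 1-cycle, one-sided feedback, and an exponentially stable 2-cycle both of whose samples exceed $y_*$.
\end{enumerate}
\end{thm}

\subsection*{Problem B: Global stability}

For $0<S_1\le S_2$, define
\begin{align*}
r_+(S_1,S_2)&\triangleq\max_{\ell,\tau}\Big[\sum_{k=1}^{\ell}h(kS_2)+G_{S_1}(\ell S_2+\tau)\Big],\\
r_-(S_1,S_2)&\triangleq\min_{\ell,\tau}\Big[\sum_{k=1}^{\ell}h(kS_1)+G_{S_2}(\ell S_1+\tau)\Big],
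\end{align*}
where $\tau\in[S_1,S_2]$ and $\ell$ runs over the integers in $[0,\hat t/S_1]$. By Lemma~\ref{lem.envelope} below, these are the exact extreme samples that unit impulses with intervals in $[S_1,S_2]$ can produce.

\begin{thm}\label{thm.envelope}
Let $m$ be arbitrary. For every solution, $\alpha=\liminf y_n$ and $\beta=\limsup y_n$ satisfy
\begin{equation}\label{eq.envelope}
F(\beta)\,r_-(\Phi(\alpha),\Phi(\beta))\le\alpha,\qquad\beta\le F(\alpha)\,r_+(\Phi(\alpha),\Phi(\beta)).
\end{equation}
If~\eqref{eq.envelope} has no solution with $0\le\alpha<\beta$, then the 1-cycle is unique and globally asymptotically stable.
\end{thm}

\begin{thm}\label{thm.scalar}
For $m\ge1$ and $\kappa>1$, the following are equivalent:
\begin{enumerate}
\item[(a)] every IGO($m$) with $\Phi_2\le\kappa\Phi_1$ for which $R\circ R$ has only one fixed point has a globally asymptotically stable 1-cycle;
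\item[(b)] $m\le2$, or $m=3$ and $\kappa\le2$.
\end{enumerate}
If (b) fails, there is an IGO($m$) with smooth $F,\Phi$ and $\Phi_2\le\kappa\Phi_1$ in which the fourth iterate of $R$ is constant, and yet the 1-cycle coexists with another exponentially stable cycle.
\end{thm}

\subsection*{Discussion}

In a continuous negative feedback loop around a monotone plant, a larger input gives a larger output. This comparison principle underlies the global stability tests of Allwright~\cite{All77} and Angeli and Sontag~\cite{AS03}. Theorem~\ref{thm.envelope} follows their scheme of bounding upper and lower limits, in the two-variable form of~\cite{ESS06}; the new ingredient is the exact envelope $r_\pm$. The alternative between convergence and oscillation is likewise classical for difference equations with monotone nonlinearities~\cite{KL93}.

Frequency modulation has no such comparison principle. As $h$ rises before it decays, moving an impulse further into the past may increase its contribution to the present sample. Already for $m=3$, shortening an interval can lower the next sample (Section~\ref{sec.ex}). The proof of Theorem~\ref{thm.main} rests on the fact that, for $m\le10$ and relative to a periodic regime, this defect is confined to the \emph{most recent} interval. This is so for every period, even when many impulses fit into the rise time $\hat t$. The remaining interval is handled by a maximum principle. Theorem~\ref{thm.sharp}(2) shows that the conclusion does not follow from uniqueness of the 1-cycle.

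Theorem~\ref{thm.oneside} asserts attractivity and not Lyapunov stability. The tests in Theorems~\ref{thm.envelope} and~\ref{thm.scalar} are sufficient conditions for an individual system. The counterexamples use modulation functions with plateaus, and we make no claim that Hill functions can replace them.

\section{Proofs and Auxiliary Results}\label{sec.proof}

\subsection{Lemmas and proofs of Theorems~\ref{thm.main} and~\ref{thm.oneside}}

The order enters only through the next lemma, which is proved in Appendix~\ref{app.sign}. For $m\le10$, its part (c) is due to~\cite{PRM24}; the proof given here needs no numerical root finding.

\begin{lem}\label{lem.sign}
Let~\eqref{eq.order} hold and $T\ge\Phi_1$. Then
\begin{enumerate}
\item[(a)] $G_T'(u)<0$ for $u\ge2T$;
\item[(b)] $G_T(u)>G_T(2T)$ for $T\le u<2T$;
\item[(c)] $r'(T)<0$.
\end{enumerate}
\end{lem}

Parts (a) and (b) allow any solution to be compared with a periodic regime.

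\begin{lem}\label{lem.compare}
Let $T\in[\Phi_1,\Phi_2]$, $\lambda\in[F_1,F_2]$, $\bar X=X(T,\lambda)$, $\tau\ge T$ and $k\le n$. Put $s_j\triangleq\tau+t_n-t_{j+1}$. Every solution satisfies
\begin{gather}
Ce^{\tau A}(X_n-\bar X)=Ce^{(\tau+t_n-t_k)A}(X_k-\bar X)+\sum_{j=k}^{n-1}D_j,\label{eq.identity}\\
D_j\triangleq(\lambda_j-\lambda)h(s_j+T_j)+\lambda\big[G_T(s_j+T_j)-G_T(s_j+T)\big].\notag
\end{gather}
Under~\eqref{eq.order}, there is $c>0$, depending only on $A$ and the bounds in~\eqref{eq.bounds}, such that the following holds. If $\sigma\in\{1,-1\}$, $\sigma(T_j-T)\ge0$ and $\sigma(\lambda-\lambda_j)\ge0$, then
\begin{equation}\label{eq.D}
\sigma D_j\le-c\,h(s_j)\big(|T_j-T|+|\lambda_j-\lambda|\big).
\end{equation}
\end{lem}

\begin{proof}
Since $\bar X=e^{TA}(\bar X+\lambda B)$,
\begin{equation}\label{eq.step}
X_{j+1}-\bar X=e^{T_jA}(X_j-\bar X)+(\lambda_j-\lambda)e^{T_jA}B+(e^{T_jA}-e^{TA})(\bar X+\lambda B).
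\end{equation}
Iterating and using $Ce^{uA}(\bar X+\lambda B)=\lambda G_T(u)$ gives~\eqref{eq.identity}.

For $S,T\in[\Phi_1,\Phi_2]$ and $s\ge T$, write $G_T(s+S)-G_T(s+T)=-(S-T)W$, where
\[
W=W(s,S,T)\triangleq-\int_0^1G_T'\big(s+T+\xi(S-T)\big)\,d\xi .
\]
The function $W$ is continuous. It is positive by Lemma~\ref{lem.sign}(a) if $s+S\ge2T$. Otherwise $S<T$ and $G_T(s+S)>G_T(2T)\ge G_T(s+T)$, so it is positive again. By compactness, $W/h(s)$ has a positive lower bound for $s\le\hat t+1$.

Now let $s\ge\hat t+1$ and $\gamma\triangleq-h'(\hat t+1)/h(\hat t+1)>0$. For $v\in[s,s+\Phi_2]$, log-concavity of $h$ and~\eqref{eq.hlower} give
\[
-G_T'(v)\ge-h'(v)\ge\gamma h(v)\ge\gamma e^{-a_m\Phi_2}h(s).
\]
So $W/h(s)$ has a positive lower bound for all $s\ge T$. Together with $h(s_j+T_j)\ge e^{-a_m\Phi_2}h(s_j)$, this proves~\eqref{eq.D}.
\end{proof}

Below we use the abbreviations
\[
d_n\triangleq|T_n-T_*|,\qquad\delta_n\triangleq d_n+|\lambda_n-\lambda_*|,\qquad X^T\triangleq X(T,\lambda_*).
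\]

\subsubsection*{Proof of Theorem~\ref{thm.main}}

We start with statement (2). Choose $\sigma=\pm1$ with $\sigma(y_n-y_*)\ge0$ for $0\le n\le N$. By monotonicity of $\Phi$ and $F$, we have $T_n=T_*+\sigma d_n$ and $\sigma(\lambda_*-\lambda_n)\ge0$ for these $n$. All constants below depend only on $\rho$, $A$ and the bounds in~\eqref{eq.bounds}.

\smallskip\noindent\textbf{Step 1: the basic inequality.}
Let $0\le n<N$ and $T\in[\Phi_1,\Phi_2]$. The states are bounded, so replacing $T_n$ by $T$ in $y_{n+1}=Ce^{T_nA}(X_n+\lambda_nB)$ changes it by at most $L|T_n-T|$. Moreover,
\[
Ce^{TA}(X_n+\lambda_nB)=\lambda_*r(T)+Ce^{TA}(X_n-X^T)+(\lambda_n-\lambda_*)h(T).
\]
Since $\sigma(y_{n+1}-y_*)\ge0$ and $\sigma(\lambda_n-\lambda_*)\le0$, we obtain
\begin{equation}\label{eq.basic}
0\le\sigma\lambda_*\big(r(T)-r(T_*)\big)+\sigma Ce^{TA}(X_n-X^T)+L|T_n-T| .
\end{equation}

\smallskip\noindent\textbf{Step 2: a small deviation forces the preceding one to be small.}
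Take $T=T_*$ in~\eqref{eq.basic} and apply Lemma~\ref{lem.compare} with $\bar X=X_*$, $\tau=T_*$, $k=0$. All $\sigma D_j$ are nonpositive, and $s_{n-1}=T_*$. Hence $0\le Lq^n-c\,h(T_*)\delta_{n-1}+Ld_n$, that is,
\begin{equation}\label{eq.back}
\delta_{n-1}\le L(d_n+q^n),\qquad1\le n<N .
\end{equation}

\smallskip\noindent\textbf{Step 3: a maximum principle on a window.}
Let $p\ge\Phi_2/\Phi_1$ be an integer, to be fixed shortly. For $p\le n<N$ put
\[
v_n\triangleq\min(d_{n-p},\dots,d_{n-1}),\qquad w_n\triangleq\min(v_n,d_n),\qquad T\triangleq T_*+\sigma w_n .
\]
Then $T\in[\Phi_1,\Phi_2]$ and $\sigma(T_j-T)\ge0$ for $n-p\le j\le n$. Let $\tau'\triangleq T+t_n-t_{n-p}$, so that $\tau'\ge p\Phi_1\ge T_*$. Lemma~\ref{lem.compare} with $\bar X=X^T$, $\tau=T$, $k=n-p$ gives
\[
\sigma Ce^{TA}(X_n-X^T)\le\sigma Ce^{\tau'A}(X_{n-p}-X_*)+\sigma Ce^{\tau'A}(X_*-X^T).
\]
The first term on the right is at most $Lq^n$, by Lemma~\ref{lem.compare} applied at index $n-p$ with $\bar X=X_*$, $\tau=\tau'$, $k=0$. The second is at most $Lq^pw_n$, by~\eqref{eq.decay} and smoothness of $T\mapsto X^T$. By Lemma~\ref{lem.sign}(c), the first term in~\eqref{eq.basic} is at most $-2c_1w_n$ for some $c_1>0$. Therefore
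\[
2c_1w_n\le L_1\big(q^pw_n+q^n+d_n-w_n\big),
\]
where $c_1$ and $L_1$ do not depend on $p$. Fix $p$ so large that $L_1q^p\le c_1$. Then $c_1w_n\le L_1(q^n+d_n-w_n)$.

If $d_n\ge v_n$, this reads $v_n\le\theta_0(d_n+q^n)$ with $\theta_0\triangleq L_1/(L_1+c_1)<1$. If $d_n<v_n$, it reads $c_1d_n\le L_1q^n$, and~\eqref{eq.back} gives $v_n\le d_{n-1}\le Lq^n$. In both cases,
\begin{equation}\label{eq.window}
v_n\le\theta_0d_n+Lq^n,\qquad p\le n<N .
\end{equation}

\smallskip\noindent\textbf{Step 4: backward iteration.}
Estimate~\eqref{eq.turnpike} is trivial for $N\le1$, so let $N\ge2$. Put $n_0=N-1$. As long as $n_i\ge p$, choose $n_{i+1}\in[n_i-p,n_i-1]$ with $d_{n_{i+1}}=v_{n_i}$. By~\eqref{eq.window},
\[
d_{n_i}\le\Phi_2\theta_0^{\,i}+\frac{Lq^{n_i}}{1-q},\qquad i\ge\frac{N-1-n_i}{p}.
\]
For $0\le j\le N-2$, the least $n_i$ exceeding $j$ is at most $j+p$. Applying~\eqref{eq.back} at most $p$ times gives $\delta_j\le L(d_{n_i}+q^j)$. Choose $\theta\in(q,1)$ with $\theta^p\ge\theta_0$. Then $\delta_j\le L(\theta^j+\theta^{N-j})$, and this also holds for $j=N-1$ after enlarging $L$. Finally, \eqref{eq.step} and~\eqref{eq.decay} give
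\begin{equation}\label{eq.iss}
|X_n-X_*|\le Lq^n+L\sum_{j=0}^{n-1}q^{n-1-j}\delta_j ,
\end{equation}
and~\eqref{eq.turnpike} follows because $q<\theta$.

\smallskip\noindent\textbf{Step 5: statement (1).}
Suppose that a solution does not oscillate about the 1-cycle. Then $\liminf y_n\ge y_*$ or $\limsup y_n\le y_*$. Any limit point of the solution is thus the element $Y_0$ of a complete orbit $(Y_n)$ whose samples are all $\ge y_*$ or all $\le y_*$. Statement (2), applied to $Y_{-N},\dots,Y_N$, gives $|Y_0-X_*|\le2K\theta^N$ for every $N$. So $X_*$ is the only limit point. \qed

\subsubsection*{Proof of Theorem~\ref{thm.oneside}}

Let $\sigma=1$ if the modulation functions are constant on $[0,y_*]$, and $\sigma=-1$ otherwise. Then $\sigma(T_n-T_*)\ge0$ and $\sigma(\lambda_*-\lambda_n)\ge0$ for \emph{all} $n$, and $\delta_n=0$ whenever $\sigma(y_n-y_*)\le0$.

Suppose that a solution does not converge. Estimate~\eqref{eq.iss} holds for any solution, so there is $\delta>0$ with $\delta_j\ge\delta$ for infinitely many $j$. The vector $e^AB$ has positive entries and $e^{tA}$ is nonnegative. Hence $|Ce^{tA}(X_0-X_*)|\le Lh(t+1)$ for $t\ge0$.

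Let $j<n$, $\delta_j\ge\delta$ and $\delta_n=0$. Then $y_{n+1}-y_*=Ce^{T_*A}(X_n-X_*)$. Put $s=T_*+t_n-t_{j+1}\ge T_*$ and $u_j=t_{j+1}-t_0+1$. Lemma~\ref{lem.compare} and log-concavity of $h$ give
\[
\sigma(y_{n+1}-y_*)\le Lh(s+u_j)-c\delta h(s)\le h(s)\Big[L\frac{h(T_*+u_j)}{h(T_*)}-c\delta\Big].
\]
The bracket does not depend on $n$. Fix $j$ with $\delta_j\ge\delta$ so large that it is negative. Then, for every $n>j$, $\delta_n=0$ implies $\delta_{n+1}=0$. By Theorem~\ref{thm.main} the solution oscillates, so $\delta_n=0$ for some $n>j$. Thus $\delta_n=0$ for all large $n$, a contradiction. \qed

\subsection{Lemmas and proofs of Theorems~\ref{thm.envelope} and~\ref{thm.scalar}}

For a sequence $\tau_1,\tau_2,\ldots\in[S_1,S_2]$, let $s_k\triangleq\tau_1+\dots+\tau_k$ and $E\triangleq\sum_{k\ge1}h(s_k)$.

\begin{lem}\label{lem.envelope}
For any $m$, the maximum of $E$ over all such sequences is $r_+(S_1,S_2)$ and the minimum is $r_-(S_1,S_2)$.
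\end{lem}

\begin{proof}
The series converges uniformly, so $E$ is continuous on the compact product space and attains its extrema. Consider $c_j\triangleq\partial E/\partial\tau_j=\sum_{k\ge j}h'(s_k)$. If $s_j\ge\hat t$, then $c_j<0$. If $s_j<\hat t$, then $c_1>\dots>c_{j+1}$. Let $\ell+1$ be the first index with $c_{\ell+1}\le0$. Then $c_j>0$ for $j\le\ell$, $c_j<0$ for $j\ge\ell+2$, and $\ell S_1\le\hat t$. At a maximum, this forces $\tau_j=S_2$ for $j\le\ell$ and $\tau_j=S_1$ for $j\ge\ell+2$. At a minimum, $S_1$ and $S_2$ change places. These are the sequences that appear in the definition of $r_\pm$.
\end{proof}

\begin{lem}\label{lem.low}
If $m\le2$, or $m=3$ and $S_2\le2S_1$, then $r_+(S_1,S_2)=r(S_1)$ and $r_-(S_1,S_2)=r(S_2)$.
\end{lem}

\begin{proof}
We claim that
\begin{equation}\label{eq.low}
G_T(v)\ge G_T(w)\quad\text{if }0<v\le w,\ w\ge T,\text{ and, for }m=3,\ v\ge T/2 .
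\end{equation}
This is clear for $m=1$. By~\eqref{eq.mix} and scaling, it remains to treat $T=1$ and $h(t)=t^{m-1}e^{-at}$. Put $\mu=1/(e^a-1)$.

For $m=2$, the function $G_1(u)=(1+\mu)e^{-au}(u+\mu)$ is log-concave on $\R_+$, and $G_1(0)=G_1(1)$. This gives~\eqref{eq.low}.

For $m=3$, we have $G_1(u)=(1+\mu)e^{-au}(z^2+\mu+\mu^2)$ with $z=u+\mu$. The sign of $G_1'$ is that of $2z-a(z^2+\mu+\mu^2)$, which decreases in $z$ for $z\ge1/a$. Since $\frac12+\mu=\frac12\coth\frac a2>\frac1a$, the derivative changes sign at most once on $[\frac12,\infty)$, from plus to minus. With $b=1+2\mu$,
\[
\frac{G_1(1/2)}{G_1(1)}=\frac{b^2+(b^2-1)}{2b\sqrt{b^2-1}}>1 .
\]
So $G_1\ge G_1(1)$ on $[\frac12,1]$ and $G_1$ decreases on $[1,\infty)$. This proves~\eqref{eq.low}.

Put $s_0=0$. Summing $h(s_k)=G_T(s_k)-G_T(s_k+T)$ gives
\[
E-r(T)=\sum_{k\ge0}\big[G_T(s_k+\tau_{k+1})-G_T(s_k+T)\big].
\]
By~\eqref{eq.low}, all terms are nonpositive for $T=S_1$ and nonnegative for $T=S_2$. Constant sequences attain both bounds.
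\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm.envelope}}

On a complete orbit, $X_n=\sum_{k\ge1}\lambda_{n-k}e^{(t_n-t_{n-k})A}B$. If all its samples lie in $[\alpha,\beta]$, then Lemma~\ref{lem.envelope} gives
\begin{equation}\label{eq.sample}
F(\beta)r_-(\Phi(\alpha),\Phi(\beta))\le y_n\le F(\alpha)r_+(\Phi(\alpha),\Phi(\beta)).
\end{equation}
Applying this to the complete orbits made of limit points of a solution proves~\eqref{eq.envelope}.

Next, let $\alpha$ and $\beta$ be the infimum and supremum of the samples over all complete orbits. They are finite by~\eqref{eq.bounds}, and they satisfy~\eqref{eq.envelope} by~\eqref{eq.sample}. Under the hypothesis of the theorem, $\alpha=\beta$. Then $T_n$ and $\lambda_n$ are the same constants on all complete orbits, so the only complete orbit is a fixed point $X_*$.

It follows that $Q^n\to X_*$ uniformly on bounded sets. Otherwise there would be bounded $Z_i$ and $n_i\to\infty$ with $Q^{n_i}(Z_i)$ bounded away from $X_*$, and a diagonal argument would produce another complete orbit. Uniform convergence, together with continuity of the first finitely many iterates of $Q$, gives Lyapunov stability. \qed

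\subsubsection*{Proof of Theorem~\ref{thm.scalar}, (b)$\Rightarrow$(a)}

By Lemma~\ref{lem.low}, \eqref{eq.envelope} reads $R(\beta)\le\alpha$, $\beta\le R(\alpha)$. As $R$ is non-increasing, $R(R(\alpha))\le\alpha$ and $R(R(\beta))\ge\beta$. The map $R\circ R$ is continuous, positive and bounded, so it has fixed points in both $[0,\alpha]$ and $[\beta,\infty)$. Hence $\alpha<\beta$ is impossible, and Theorem~\ref{thm.envelope} applies. \qed

\section{Examples showing that the thresholds are exact}\label{sec.ex}

Two observations are used throughout this section.

\emph{Realizing a schedule.} A periodic sequence of pairs $(T_n,\lambda_n)$ determines a unique periodic motion of the chain. Suppose that $\Phi\equiv T_n$ and $F\equiv\lambda_n$ near each of its samples $y_n$. Then this motion is a cycle of the IGO. Its monodromy matrix is $e^{tA}$, where $t$ is the period, so the cycle is exponentially stable.

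\emph{Raising the order.} Let $m\ge2$ and append a block with $a_{m+1}=g_m=b$. Extend $h$ by zero to $t<0$. The new impulse response is $h_b(t)=\int_0^\infty be^{-bs}h(t-s)\,ds$. Since $h(0)=0$ and $|h'(t)|\le Le^{-\nu t}$ for some $\nu>0$,
\[
|h_b(t)-h(t)|\le Lb(b-\nu)^{-2}e^{-\nu t},\qquad b>\nu .
\]
As $b\to\infty$, the samples of a fixed periodic schedule therefore converge, and $r$ converges uniformly on $[\Phi_1,\Phi_2]$. Any finite set of strict inequalities for these quantities carries over to all higher orders.

\subsection{Proof of Theorem~\ref{thm.sharp}}

(1) We use the chain found in~\cite{PRM24}, with $m=11$ and $h(t)=t^{10}e^{-8.64t}$. For it,
\[
r'(1)=\sum_{k\ge1}k^{10}(10-8.64k)e^{-8.64k}>0 .
\]
Indeed, the first term exceeds $2.40\cdot10^{-4}$, the second exceeds $-2.34\cdot10^{-4}$, and the sum of the rest exceeds $-0.06\cdot10^{-4}$. Choose $S_1<\dots<S_N$ near $1$ with $r(S_1)<\dots<r(S_N)$, and raise the order if $m>11$. Let $F\equiv1$. Take a smooth non-decreasing $\Phi$ with values in $[S_1,S_N]$ that equals $S_i$ near $r(S_i)$. It equals $S_1$ on $[0,r(S_1)]$, and each $r(S_i)$ is the sample of an exponentially stable 1-cycle.

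(2) Let $k=m-1$ and $a_i=k$ for all $i$. Choose the $g_i$ so that $h(t)=e^{-kI(t)}$, where $I(t)\triangleq t-1-\ln t$. Note that
\[
I(1.36)<0.06<I(0.64)<0.09<I(1.5)<I(0.5).
\]
We claim that $r(T)\le1+O(e^{-0.09k})$ uniformly on $[0.36,0.64]$ as $k\to\infty$. For $T$ in a small neighborhood of $\frac12$, we have $h(2T)\le1$ and $I(jT)\ge0.09$ for all $j\ne2$. For the other $T$, all $I(jT)$ are bounded away from zero, so $r(T)\to0$ uniformly. In both cases the sums are controlled by the inequality $e^{-kI}\le e^{-(k-1)\iota}e^{-I}$, valid for $I\ge\iota$.

Apply unit impulses with intervals alternating between $0.36$ and $0.64$. The samples at the end of the long and the short interval are, respectively,
\begin{align*}
y'&=G_1(0.64)+G_1(1)=1+e^{-kI(0.64)}(1+o(1)),\\
y''&=G_1(0.36)+G_1(1)=1+e^{-kI(1.36)}(1+o(1)).
\end{align*}
So $\max_{[0.36,0.64]}r<y'<y''$ for large $k$. Let $F\equiv1$, and let $\Phi$ rise smoothly from $0.36$ to $0.64$ within a compact subinterval of $(y',y'')$, being constant elsewhere. The schedule is then an exponentially stable 2-cycle. Every root of~\eqref{eq.period} lies below $y'$, where $R\equiv r(0.36)$. Hence the 1-cycle is unique, $y_*<y'$, and the feedback is one-sided. \qed

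\subsection{Proof of Theorem~\ref{thm.scalar} when (b) fails}

In the cycle constructed below, a large impulse leaves a slowly fading excess that ends in a slight undershoot. The feedback answers with a short interval. This lowers the next sample further and triggers the large impulse again.

\smallskip\noindent\textbf{Step 1: a short interval that lowers the sample.}
First let $m\in\{3,4\}$, $a_i=a$ and $g_i=i$, so that $e^{tA}B=e^{-at}(1,t,\dots,t^{m-1})^\top$. We have $G_1(u)=(-\partial_a)^{m-1}[e^{-au}/(1-e^{-a})]$. The generating function of the Bernoulli polynomials $\mathcal B_m$ gives
\[
\lim_{a\to0+}\big[G_1(u)-G_1(1)\big]=\frac{\mathcal B_m(1)-\mathcal B_m(u)}m=
\begin{cases}-\frac13u(\frac12-u)(1-u),&m=3,\\[2pt]-\frac14u^2(1-u)^2,&m=4.\end{cases}
\]
Choose $S\in[1/\kappa,1)$, with $S<\frac12$ if $m=3$; this is possible because (b) fails. Fix $a$ so small that $G_1(S)<G_1(1)$. Put $X_*=X(1,1)$ and $y_*=r(1)$. Choose $\eta\in(0,1)$ and $Z$ with
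\[
G_1(S)<(1-\eta)y_*,\qquad Z>r(S),\qquad Ze^a>Z+y_* .
\]
By Lemma~\ref{lem.sign}(c), $y_*\le r(T)<Z$ for $T\in[S,1]$.

\smallskip\noindent\textbf{Step 2: the undershoot.}
The function $\pi(t)\triangleq e^{at}Ce^{tA}X_*$ is a nonconstant polynomial with positive coefficients, and $\pi(0)=y_*$. Start from $V\triangleq(1-\eta)X_*+ZC^\top$ and apply the pairs $(T_n,\lambda_n)=(1,1)$. The samples are
\[
w_k=y_*+e^{-ak}\big(Z-\eta\pi(k)\big).
\]
Let $\ell\ge1$ be the first index with $Z<\eta\pi(\ell)$. Then $y_*\le w_k<y_*+Z$ for $k<\ell$. Also $(1-\eta)y_*<w_\ell<y_*$, because $e^{-a\ell}\pi(\ell)=G_1(\ell+1)<y_*$. If the pair $(S,1)$ is used at index $\ell$, the next sample is
\[
w'=G_1(S)+e^{-a(\ell+S)}\big(Z-\eta\pi(\ell+S)\big)<(1-\eta)y_* .
\]
Fix thresholds with
\[
w'<b_1<b_2<(1-\eta)y_*<w_\ell<b_3<b_4<y_*<y_*+Z<b_5<b_6<Ze^a .
\]

\smallskip\noindent\textbf{Step 3: closing the cycle.}
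For large $N$, put $\Lambda=Z/h(S+N)>1$ and repeat periodically the schedule
\[
\underbrace{(1,1),\dots,(1,1)}_{\ell},\ (S,1),\ (S,\Lambda),\ \underbrace{(1,1-\eta),\dots,(1,1-\eta)}_{N}.
\]
Let $V_N$ be the periodic pre-impulse state at the start of this list, and let $N\to\infty$. The contribution of the last $N$ impulses to $V_N$ tends to $(1-\eta)X_*$. That of the large impulse is $\Lambda e^{(S+N)A}B\to ZC^\top$. The contribution of the first $\ell+1$ impulses and the monodromy matrix both tend to zero. Hence $V_N\to V$, and the first $\ell+2$ samples tend to $w_0,\dots,w_\ell,w'$. Since $h$ is unimodal, each of the last $N$ samples is at least $\Lambda\min\{h(S),h(S+N-1)\}$, which tends to $Ze^a$.

Fix $N$ large and take smooth monotone functions with
\[
F=\begin{cases}\Lambda&\text{on }[0,b_1],\\1&\text{on }[b_2,b_5],\\1-\eta&\text{on }[b_6,\infty),\end{cases}
\qquad
\Phi=\begin{cases}S&\text{on }[0,b_3],\\1&\text{on }[b_4,\infty).\end{cases}
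\]
The four groups of samples lie in $(b_4,b_5)$, $(b_2,b_3)$, $(0,b_1)$ and $(b_6,\infty)$, respectively. So the schedule is an exponentially stable cycle, and it is not a 1-cycle.

\smallskip\noindent\textbf{Step 4: the scalar map.}
On $[S,1]$ we have $(1-\eta)r>b_2$ and $b_4<r<b_5$. Hence $R$ maps
\[
\R_+\to[b_2,\infty)\to[b_2,b_5]\to[b_4,b_5]\to\{r(1)\}.
\]
Its fourth iterate is constant, so $R\circ R$ has only one fixed point. The inequalities for $r$ and for the samples are all strict. Raising the order of the example with $m=4$ therefore covers every $m>4$. \qed

\section{Conclusions}

For the IGO with monotone modulation and a chain of at most ten blocks, the 1-cycle is a set point whether or not it is stable: every solution converges to it or oscillates about it. In these orders, sustained motion other than the 1-cycle requires a feedback that acts on both sides of the set point. From order eleven on, both statements fail in general. Global stability can be certified in any order by two scalar inequalities. When the intervals are modulated, the equation of periods alone certifies it for all chains only up to order two, and in order three when the intervals vary by a factor of at most two.

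\appendix

\section{The impulse response}\label{app.h}

Up to the factor $g_1\cdots g_{m-1}$, the function $h$ is the convolution of the functions $e^{-a_it}$ on $\R_+$. It is therefore positive and log-concave on $(0,\infty)$. The function $h'/h$ is analytic, non-increasing and eventually negative, so it has at most one zero. This defines $\hat t$, with $\hat t=0$ if there is no zero. The last equation of the chain gives $h'\ge-a_mh$, whence
\begin{equation}\label{eq.hlower}
h(s+u)\ge e^{-a_mu}h(s),\qquad s,u\ge0 .
\end{equation}
Rescaling the convolution variables by $t$ gives the Genocchi--Hermite representation~\cite{dB05}
\begin{equation}\label{eq.mix}
h(t)=\int t^{m-1}e^{-at}\,d\omega(a),
\end{equation}
where $\omega$ is a nonzero finite positive measure on $[\min_ia_i,\max_ia_i]$. In particular, $\hat t\le(m-1)/\min_ia_i$. For $m\le9$,
\[
t^{m-1}e^{-at}=\int_0^\infty\frac{b^{9-m}}{(9-m)!}\,t^9e^{-(a+b)t}\,db .
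\]
So for $m\le10$, $h$ is a positive mixture of the functions $t^9e^{-at}$, $a\ge\min_ia_i$. The mixing measure grows at most polynomially. For $t$ bounded away from zero, one may thus differentiate and sum over arithmetic progressions under the integral sign.

\section{Proof of Lemma~\ref{lem.sign}}\label{app.sign}

If $T\ge\hat t$, then $G_T'<0$ on $[T,\infty)$ and $r'(T)=\sum_kkh'(kT)<0$, so the lemma holds. Let $m\le10$. The three assertions are preserved under positive mixtures of $h$. By Appendix~\ref{app.h} and scaling, we may assume that
\[
T=1,\qquad h(t)=t^9e^{-at},\qquad a>0 .
\]
Write $G=G_1$, extend $h$ by zero to $t<0$, and let $P(u)\triangleq\sum_{j\in\mathbb Z}h(u+j)$. Then
\begin{equation}\label{eq.GP}
G(u)=P(u)-\sum_{j\ge1}h(u-j).
\end{equation}
The 1-periodic function $P$ has Fourier coefficients $9!\,(a+2\pi il)^{-10}$; a series of this kind is also used in~\cite{PRM24}. Hence
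\[
e^a|P'(u)|\le4\pi\cdot9!\sum_{l\ge1}\frac{l\,e^a}{(a^2+4\pi^2l^2)^5}.
\]
Each term increases with $a$, because $10a/(a^2+4\pi^2l^2)\le10/(4\pi)<1$. At $a=6.25$ we have $4\pi\cdot9!\,e^a<2.37\cdot10^9$ and $(a^2+4\pi^2)^5>2.98\cdot10^9$, so the term $l=1$ contributes less than $0.8$. The remaining terms contribute at most $2.37\cdot10^9(2\pi)^{-10}\sum_{l\ge2}l^{-9}<0.06$. Thus
\begin{equation}\label{eq.P}
\max_u|P'(u)|<e^{-a},\qquad0<a\le6.25 .
\end{equation}

\emph{Part (a).} Let $u\ge2$. If $u\ge9/a$, then $h'(u)\le0$ and $h'(u+j)<0$ for $j\ge1$, so $G'(u)<0$. Otherwise $a<4.5$ and $h'(u-j)\ge0$ for all $j\ge1$. Choose $j\ge1$ with $v=u-j\in[1,2)$. Then $9-av\ge\max(9-2a,a)\ge3$. Also $8\ln v\ge8(v-1)\ln2\ge a(v-1)$. Therefore
\[
h'(v)=(9-av)v^8e^{-av}\ge3e^{-a},
\]
and $G'(u)\le P'(u)-h'(v)<0$ by~\eqref{eq.GP} and~\eqref{eq.P}.

\emph{Part (b).} Let $u=1+w$ with $0\le w<1$. If $a\le6.25$, then $h(w)=e^{-a}w^{9-a}(we^{1-w})^a\le e^{-a}w$. By~\eqref{eq.GP} and~\eqref{eq.P},
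\[
G(u)-G(2)=P(w)-P(1)+h(1)-h(w)>-(1-w)e^{-a}+(1-w)e^{-a}=0 .
\]
If $a>6.25$, then $a>9\ln2$, so $h(1)>h(2)$, and $h(u)\ge h(2)$ by unimodality. Since $h$ decreases on $[2,\infty)$, also $h(u+j)>h(2+j)$ for $j\ge1$. Summation gives (b).

\emph{Part (c).} We have $r'(1)=\sum_{k\ge1}kh'(k)=\sum_{j\ge1}G'(j)$. If $a\le6.25$, then (a), \eqref{eq.GP} and~\eqref{eq.P} give
\[
r'(1)<G'(1)+G'(2)=2P'(0)-h'(1)<(a-7)e^{-a}<0 .
\]
If $a>6.25$, then $h'(k)<0$ for $k\ge2$, and
\[
r'(1)<h'(1)+2h'(2)=(2a-9)e^{-2a}\big(f(a)-512\big),\qquad f(a)\triangleq\frac{(9-a)e^a}{2a-9}.
\]
Since $f'(a)=e^a(a-6)(15-2a)/(2a-9)^2$, we have $f(a)\le f(7.5)=e^{7.5}/4<453$ for $a\ge6$. Hence $r'(1)<0$. \qed

\begin{thebibliography}{99}

\bibitem{All77} D.~J. Allwright. A global stability criterion for simple control loops. \emph{J. Math. Biol.}, 4:363--373, 1977.

\bibitem{AS03} D.~Angeli and E.~D. Sontag. Monotone control systems. \emph{IEEE Trans. Automat. Control}, 48(10):1684--1698, 2003.

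\bibitem{CMS09} A.~Churilov, A.~Medvedev, and A.~Shepeljavyi. Mathematical model of non-basal testosterone regulation in the male by pulse modulated feedback. \emph{Automatica}, 45(1):78--85, 2009.

\bibitem{dB05} C.~de Boor. Divided differences. \emph{Surveys in Approximation Theory}, 1:46--69, 2005.

\bibitem{ESS06} G.~A. Enciso, H.~L. Smith, and E.~D. Sontag. Nonmonotone systems decomposable into monotone systems with negative feedback. \emph{J. Differential Equations}, 224:205--227, 2006.

\bibitem{GC98} A.~Kh. Gelig and A.~N. Churilov. \emph{Stability and Oscillations of Nonlinear Pulse-Modulated Systems}. Birkh\"auser, 1998.

\bibitem{Good65} B.~C. Goodwin. Oscillatory behavior in enzymatic control processes. \emph{Adv. Enzyme Regul.}, 3:425--438, 1965.

\bibitem{KL93} V.~L. Kocic and G.~Ladas. \emph{Global Behavior of Nonlinear Difference Equations of Higher Order with Applications}. Kluwer, 1993.

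\bibitem{MP26} A.~Medvedev and A.~V. Proskurnikov. Output corridor impulsive control of first-order continuous system with non-local attractivity analysis. arXiv:2604.01959, 2026.

\bibitem{MPZ25} A.~Medvedev, A.~V. Proskurnikov, and Zh.~T. Zhusubaliyev. Design of cycles by impulsive feedback: application to discrete dosing. arXiv:2511.22417, 2025.

\bibitem{PRM24} A.~V. Proskurnikov, H.~Runvik, and A.~Medvedev. Cycles in impulsive Goodwin's oscillators of arbitrary order. \emph{Automatica}, 159:111379, 2024. arXiv:2302.01364.

\bibitem{ZCM12} Zh.~T. Zhusubaliyev, A.~N. Churilov, and A.~Medvedev. Bifurcation phenomena in an impulsive model of non-basal testosterone regulation. \emph{Chaos}, 22:013121, 2012.

\end{thebibliography}

\end{document}
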